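\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Cbb}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fscr}{\mathcal{F}}
\newcommand{\Lscr}{\mathcal{L}}

\begin{document}
\title{A Short Proof of the Worst and Best Case Efficiency of Equilibria in Games Sharing One Resource}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $N\geq2$ players who divide one resource under a shared capacity constraint. Each utility is smooth, is concave and strictly increasing in the player's own portion, and may depend on the other portions. The aggregate utility is concave, nondecreasing and nonnegative. Kulkarni proved that over such games the efficiency of generalized Nash equilibria (GNE) and of variational equilibria (VE) has infimum zero and takes every value in $(0,1]$. We prove this with one linear game whose utilities form a telescoping sum. Its VEs take every efficiency in $[0,1]$, so the infimum is attained, and neither a linearization nor a limit is needed. We also give shortened versions of Kulkarni's arguments for the subclass in which private and social marginal utilities agree. There every VE is efficient and the worst case efficiency of the GNE is zero, but we show that no game in the subclass attains it.
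\end{abstract}

\section{Introduction}
In a shared-constraint game for a divisible resource, the players name their portions simultaneously, subject to a common bound on the total. Two solution concepts are in use. A generalized Nash equilibrium (GNE) lets each player have a separate shadow price for the resource, while a variational equilibrium (VE) requires a common one. The efficiency of an equilibrium is the fraction of the optimal aggregate utility that it delivers.

The main theorem of Kulkarni~\cite[Theorems 4.3 and 4.4]{K} says that neither concept guarantees a positive fraction over the concave games specified in Assumption~\ref{ass} below. The worst case efficiency is zero, even for linear utilities, and every efficiency in $(0,1]$ occurs. The proof there reduces concave games to linear ones, passes to a limit in a family of linear games, and obtains the value one from the competitive equilibrium.

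We show that one game suffices. Let player $i$ receive the portion $x_i$ and have utility $x_i-x_{i+1}$, where $x_{N+1}=0$. All players have the same marginal utility, so every division of the whole resource is a VE. The utilities add up to $x_1$, so the efficiency of a division is the share given to the first player. That share can be any number in $[0,1]$.

Kulkarni also describes the subclass on which private and social marginal utilities agree, and shows that its VEs are efficient while its GNEs can be arbitrarily inefficient. We include complete proofs of these companion results, so that all the theorems of Sections IV and V of~\cite{K} are covered. For the companion results we only shorten the original arguments.

Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:past} compares our argument with earlier ones. The main theorem is proved in Section~\ref{sec:worst} and the companion results in Section~\ref{sec:best}. Section~\ref{sec:remedy}, on which these proofs do not depend, gives conditions that keep the efficiency positive. Section~\ref{sec:final} concludes.

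\section{Preliminaries}\label{sec:prelim}
The model is that of~\cite{K}. Fix a number of players $N\geq2$ and a capacity $C>0$. The set of \emph{allocations} is
\[
\Cbb=\{x\in\Real^N \mid x\geq0,\ \one^Tx\leq C\},
\]
where $\one=(1,\dots,1)^T$. Call an allocation \emph{full} if $\one^Tx=C$. We write $e_i$ for the $i$th unit vector, $x^{-i}$ for $x$ with its $i$th coordinate deleted, and $\nabla_i$ for $\partial/\partial x_i$. A \emph{game} is a tuple $\Phi=(\varphi_1,\dots,\varphi_N)$ of utilities $\varphi_i:\Real^N\to\Real$. Put
\[
\Theta=\sum_{i=1}^N\varphi_i,\qquad \Theta^*=\max_{z\in\Cbb}\Theta(z),\qquad F=-(\nabla_1\varphi_1,\dots,\nabla_N\varphi_N)^T.
\]

\begin{assumption}\label{ass}
Each $\varphi_i$ is continuously differentiable, is concave and strictly increasing in $x_i$, and satisfies $\varphi_i(0)\geq0$. The sum $\Theta$ is concave, and $\nabla\Theta\geq0$ on $\Cbb$.
\end{assumption}

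Let $\Fscr$ be the class of games satisfying Assumption~\ref{ass}, and $\Lscr$ its subclass with linear utilities. A utility may decrease in the portion of another player. Indeed, utilities of the form $U_i(x_i)-\sum_{j\neq i}d^i_jx_j$ are among the motivating cases in~\cite[Section II]{K}.

\begin{definition}[GNE and VE]
A point $x$ is a GNE if there are multipliers $\lambda_1,\dots,\lambda_N$ such that, for every $i$,
\begin{equation}\label{eq:kkt}
0\leq x_i\perp\lambda_i-\nabla_i\varphi_i(x)\geq0,\qquad 0\leq\lambda_i\perp C-\one^Tx\geq0.
\end{equation}
Here $a\perp b$ means $ab=0$. The point is a VE if the multipliers can be chosen equal.
\end{definition}

These are the optimality conditions for each player to maximize $\varphi_i$ over $x_i$ while keeping $x$ in $\Cbb$.

\begin{definition}[Efficiency]
An allocation $x$ is \emph{efficient} if $\Theta(x)=\Theta^*$, and its \emph{efficiency} is $\Theta(x)/\Theta^*$. The \emph{worst case} and \emph{best case} efficiencies of a solution concept over a class of games are the infimum and supremum of this ratio over all games in the class and all their equilibria of that kind.\footnote{Assumption~\ref{ass} permits $\Theta^*=0$, as in the two-player game $\varphi_1=x_1-x_2=-\varphi_2$. The ratio is then undefined, and such games are left out of the infimum and supremum.}
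\end{definition}

Since $\Theta(0)\geq0$ and $\nabla\Theta\geq0$ on $\Cbb$, every efficiency lies in $[0,1]$.

\section{Relation to past work}\label{sec:past}
Shared constraints and equilibria with a common multiplier go back to Rosen~\cite{Rosen}. The efficiency theorems considered here are due to Kulkarni~\cite{K}, and we know of no later proof of them. His reduction to linear games adapts the method of Johari and Tsitsiklis~\cite{JT} for the proportional allocation mechanism. It consists of two lemmas and a comparison of infima.

That reduction can already be deleted from~\cite{K}, since efficiencies are nonnegative and the examples there are linear. The fair comparison is therefore with what remains, namely~\cite[Example IV.2]{K}. It uses the family
\[
\varphi_i=tx_i\quad(i<N),\qquad \varphi_N=x_1+2tx_N,\qquad 0<t<1.
\]
One locates a VE at one vertex of $\Cbb$ and the optimum at another, computes the ratio $2t/(1+t)$, determines its range, and lets $t\to0$. Our proof has a fixed game, in which every full allocation is a VE and the efficiency is $x_1/C$. It is not obtained by a choice of $t$: at $t=0$ the family violates strict monotonicity. In fact, Section~\ref{sec:remedy} shows that a proof by examples with nonnegative utilities needs infinitely many games.

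Two familiar ideas lie behind our game. The first is that every exact division of a resource is an equilibrium, as in Nash's demand game~\cite{Nash}. The second is that adding a function of $x^{-i}$ to $\varphi_i$ changes welfare without changing the equilibria. Candogan et al.~\cite{CMOP} study this for finite games under the name of the nonstrategic component, and the term $x_1$ in Kulkarni's $\varphi_N$ is of this kind. Our step is to give all players the same marginal utility and to use such terms to cancel all but one coordinate of the welfare.

The subclass in Section~\ref{sec:best} consists of the games for which $\Theta$ is an exact potential in the sense of Monderer and Shapley~\cite{MS}. Its description in~\cite{K} rests on the observation, found in Slade~\cite{Slade}, that a potential differs from $\varphi_i$ by a function of $x^{-i}$. The gap between the two solution concepts on this subclass reflects the fact that rescaling one player's utility preserves the GNEs but may move the VEs; see~\cite[Propositions 1 and 2]{HNB} for a recent account.

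\section{Worst Case Efficiency}\label{sec:worst}
The following example is the whole construction.

\begin{example}\label{ex:main}
Let
\begin{equation}\label{eq:game}
\varphi_i(x)=x_i-x_{i+1}\quad(i<N),\qquad \varphi_N(x)=x_N.
\end{equation}
Then $\nabla_i\varphi_i=1$ for all $i$ and $\Theta(x)=x_1$. Hence the game is in $\Lscr$ and $\Theta^*=C$. Every full allocation $x$ is a VE, because with $\lambda_1=\dots=\lambda_N=1$ both $\lambda_i-\nabla_i\varphi_i(x)$ and $C-\one^Tx$ vanish in~\eqref{eq:kkt}. Its efficiency is $x_1/C$.
\end{example}

\begin{theorem}\label{thm:main}
For every $N\geq2$ and $C>0$, there is one game in $\Lscr$ that has, for each $\varepsilon\in[0,1]$, a VE of efficiency $\varepsilon$. Consequently the VE and the GNE both have worst case efficiency zero and best case efficiency one, over $\Lscr$ as well as over $\Fscr$, and these values are attained.
\end{theorem}
\begin{IEEEproof}
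In Example~\ref{ex:main} take $x=\varepsilon Ce_1+(1-\varepsilon)Ce_2$. The second statement follows because every VE is a GNE, $\Lscr\subseteq\Fscr$, and all efficiencies lie in $[0,1]$.
\end{IEEEproof}

This proves Theorems 4.3, 4.4 and 5.2 of~\cite{K}, and adds the case $\varepsilon=0$.

\begin{remark}
The game~\eqref{eq:game} has many VEs, and its utilities can be negative. Either feature can be removed.

First, replace $x_N$ by $2x_N$ in both places where it occurs in~\eqref{eq:game}. We still have $\Theta=x_1$. A common multiplier must now be at least $2$, which forces $x_i=0$ for $i<N$ and $\one^Tx=C$. So $Ce_N$, with multiplier $2$, is the only VE, and its efficiency is zero.

Second, for $\varepsilon\in(0,1]$, take $\varphi_i=x_i$ for $i<N$ and $\varphi_N=x_N+(1/\varepsilon-1)x_1$. These utilities are nonnegative on $\Cbb$, and every full allocation is a VE as in Example~\ref{ex:main}. Since $\Theta^*=C/\varepsilon$, the VE $Ce_N$ has efficiency $\varepsilon$.
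\end{remark}

\section{Best Case Efficiency}\label{sec:best}
The best case value has been found above. We turn to Kulkarni's subclass, on which every VE achieves it. Let $\Fscr'$ consist of the games in $\Fscr$ with $F=-\nabla\Theta$ on $\Real^N$, and let $\Lscr'=\Lscr\cap\Fscr'$. The characterization below is~\cite[Theorem 5.1]{K}. We use the same algebra, arranged to give both directions at once.

\begin{theorem}\label{thm:class}
A game in $\Fscr$ belongs to $\Fscr'$ if and only if
\begin{equation}\label{eq:eta}
\varphi_i(x)=\frac1{N-1}\sum_{j=1}^N\eta_j(x^{-j})-\eta_i(x^{-i}),\qquad i=1,\dots,N,
\end{equation}
for some continuously differentiable $\eta_1,\dots,\eta_N$. Every VE of such a game is efficient.
\end{theorem}
\begin{IEEEproof}
The system~\eqref{eq:eta} is equivalent to the system $\varphi_i=\Theta-\eta_i$, $i=1,\dots,N$, since either one, summed over $i$, gives $\Theta=\frac1{N-1}\sum_j\eta_j$. So suitable $\eta_i$ exist exactly when each $\Theta-\varphi_i$ is independent of $x_i$, that is, when $F=-\nabla\Theta$.

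In that case, at a VE $x$ with common multiplier $\lambda\geq0$, conditions~\eqref{eq:kkt} give $\nabla\Theta(x)\leq\lambda\one$ and $\nabla\Theta(x)^Tx=\lambda C$. By concavity, every $z\in\Cbb$ satisfies
\[
\Theta(z)-\Theta(x)\leq\nabla\Theta(x)^T(z-x)\leq\lambda(\one^Tz-C)\leq0,
\]
so $x$ is efficient.
\end{IEEEproof}

As noted in~\cite{K}, membership in $\Fscr'$ is sufficient but not necessary for all VEs to be efficient.

\subsection{Worst case efficiency of the GNE over $\Fscr'$}
Here we use a variant of the example in~\cite[Section V-A]{K}, without the reduction that precedes it there.

\begin{example}\label{ex:gne}
For $\varepsilon\in(0,1]$, let $\varphi_1=\varepsilon x_1$ and $\varphi_i=x_i$ for $i>1$. Each utility depends only on the player's own portion, so the game is in $\Lscr'$, and $\Theta^*=C$. The full allocation $Ce_1$ satisfies~\eqref{eq:kkt} with $\lambda_i=\nabla_i\varphi_i$. It is thus a GNE, and its efficiency is $\varepsilon$.
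\end{example}

\begin{theorem}\label{thm:gne}
For every $N\geq2$, $C>0$ and $\varepsilon\in(0,1]$, some game in $\Lscr'$ has a GNE of efficiency $\varepsilon$, while all its VEs are efficient. The worst case efficiency of the GNE is zero over both $\Lscr'$ and $\Fscr'$.
\end{theorem}
\begin{IEEEproof}
Example~\ref{ex:gne} and Theorem~\ref{thm:class} give the first statement. Both infima therefore lie in $[0,\varepsilon]$ for every $\varepsilon\in(0,1]$.
\end{IEEEproof}

This proves Theorems 5.3 and 5.4 of~\cite{K}.

\section{Remedying zero efficiency}\label{sec:remedy}
One may ask whether Theorem~\ref{thm:gne} could also be proved with a single game. To answer this we find the range of GNE efficiencies of a fixed game.

\begin{theorem}\label{thm:range}
Let $\Phi\in\Fscr$ have $\Theta^*>0$. Its GNEs are exactly the full allocations, and their efficiencies form the interval
\[
\Bigl[\,\min_i\frac{\Theta(Ce_i)}{\Theta^*},\ 1\Bigr].
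\]
\end{theorem}
\begin{IEEEproof}
Concavity and strict monotonicity in $x_i$ give $\nabla_i\varphi_i(x)\geq\varphi_i(x+e_i)-\varphi_i(x)>0$. Thus the multipliers in~\eqref{eq:kkt} are positive, and every GNE is full. Conversely, a full allocation satisfies~\eqref{eq:kkt} with $\lambda_i=\nabla_i\varphi_i(x)$.

The full allocations form the simplex with vertices $Ce_i$, on which the concave function $\Theta$ is smallest at a vertex. Its largest value there is $\Theta^*$, since handing out unused capacity does not lower $\Theta$. Continuity gives the values in between.
\end{IEEEproof}

\subsection{Games in which zero is not attained}
If $\Phi\in\Fscr'$, then $\Theta-\varphi_i$ is independent of $x_i$, and so
\[
\Theta(Ce_i)=\Theta(0)+\varphi_i(Ce_i)-\varphi_i(0)>0.
\]
If instead $\Phi\in\Fscr$ has all its utilities nonnegative on $\Cbb$, then $\Theta(Ce_i)\geq\varphi_i(Ce_i)>\varphi_i(0)\geq0$. In either case Theorem~\ref{thm:range} bounds the efficiencies of all GNEs of $\Phi$ below by a positive number depending on $\Phi$. Hence no finite collection of games can replace the family in Example~\ref{ex:gne}, and any game with the property in Theorem~\ref{thm:main} must have a utility that is negative somewhere on $\Cbb$.

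\subsection{Bounded gradients}
The linearization lemma of~\cite{K} is used again in Section VI-A of that paper, for games in $\Fscr$ with $\alpha\one\leq\nabla\Theta\leq\beta\one$ on $\Cbb$, where $0<\alpha\leq\beta$. It is not needed there either. A GNE $x$ is full, so integrating along segments from the origin gives Kulkarni's bound
\[
\frac{\Theta(x)}{\Theta^*}\geq\frac{\Theta(0)+\alpha C}{\Theta(0)+\beta C}\geq\frac\alpha\beta.
\]
We do not revisit the other two remedies in~\cite{K}, which change the model.

\section{Conclusions}\label{sec:final}
For two or more players sharing one resource under Assumption~\ref{ass}, the telescoping game~\eqref{eq:game} determines the worst and best case efficiencies of both solution concepts and realizes every value between them. On the subclass where the aggregate utility is an exact potential, every VE is efficient. The worst case efficiency of the GNE is zero there too, but it is only approached along a family of games.

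\end{document}
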